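\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfo}{\mathbf{1}}
\newcommand{\ow}{\overline{w}}
\DeclareMathOperator{\osc}{osc}

\title{Limits of Products of Local Stochastic Matrices on
Triangulated Laman Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let each triangle of a triangulated Laman graph carry a stochastic matrix that
replaces the values at its three nodes by a common weighted average. Assume that
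no triangle gives zero weight to both ends of an edge that it shares with another
triangle. Belabbas and Chen proved that if consecutive triangles in a sequence
share an edge and every triangle occurs infinitely often, then the left product
of the matrices has a rank-one limit determined by the first triangle. We give a
short, self-contained proof of this theorem and of their formula for the limit.
It rests on one observation: the limit distributions of two adjacent triangles
differ only on their common edge, and distributions with this property can be
built one node at a time.
\end{abstract}

\section{Introduction}

Infinite left products of stochastic matrices describe the long-run behavior of
consensus algorithms and of nonhomogeneous Markov chains. Classical
criteria~\cite{Hajnal,Wolfowitz,CS} ensure that such a product tends to a matrix
$\bfo w^\top$, with $w$ a probability vector. They do not identify $w$, which in
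general is sensitive to the order of all the factors.

Belabbas and Chen~\cite{BC} found a class of products for which the first factor
alone determines $w$. The factors are averaging operations on the triangles of a
triangulated Laman graph (TLG), subject to a mild positivity assumption
(Assumption~\ref{ass:pos} below). Consecutive triangles must share an edge, and
each triangle must occur infinitely often.

Their proof begins by writing down the candidate limits, and much of the work
goes into showing that this formula makes sense. They convert Henneberg
constructions of a TLG into restricted ones, classify the cycles in the adjacency
graph of its triangles, establish the existence and uniqueness of certain
bottlenecks in that graph, and show that a product of ratios along a walk depends
only on the endpoints \cite[Thm.~2.1, Props.~2.2--2.6 and~3.5]{BC}. They then
check how each matrix acts on the candidates, and conclude with a contraction
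argument.

In this paper we prove the same theorem, under the same hypotheses, without
starting from a formula. We ask for one probability vector per triangle, fixed by
the matrix of that triangle, such that {\em the vectors of two adjacent triangles
agree outside their common edge}. This requirement is well suited to induction:
attaching a node of degree two to the graph introduces one unknown and one linear
equation (Prop.~\ref{prop:family}). The structure theory listed above is then no
longer needed. In its place we use only that a TLG can be dismantled by deleting
nodes of degree two. The explicit formula, the independence of the walk and the
existence of bottlenecks all follow afterwards, in a few lines each.

Several ingredients are not new. The plan of combining an invariance relation
with a contraction is that of~\cite{BC}. Our Eq.~\eqref{eq:transport} is the
normalized form of their Prop.~4.2, and our Prop.~\ref{prop:contract} is a
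shortened version of their Prop.~4.4, combined with the classical contraction
estimate for stochastic matrices (cf.~\cite{Hajnal}). The node of degree two
comes from a lemma of Dirac~\cite{Dirac}, and the resulting description of TLGs
is a known characterization of $2$-trees (cf.~\cite{Rose}). Our contribution is
the induction in Prop.~\ref{prop:family} and the derivation of the rest from it.

The closest later work concerns gossip, in which two agents interact at a time.
Chen, Belabbas and Liu~\cite{CBL} determine when weighted gossip has a limit
independent of the order of the updates, by means of a left eigenvector common to
all the matrices. Bayram, Belabbas and Ba\c{s}ar~\cite{BBB} obtain finite limit
sets for vector-valued gossip under a holonomy hypothesis on the matrices. Here a
common eigenvector need not exist and no holonomy hypothesis is made. We know of
no earlier proof of the theorem other than the original one.

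Sec.~\ref{sec:tlg} contains the facts about TLGs that we use. The theorems are
stated in Sec.~\ref{sec:main} and proved in Sec.~\ref{sec:proofs}, and
Sec.~\ref{sec:summary} concludes. The Appendix gives the short proof of Dirac's
lemma, so that no step depends on an outside result.

\paragraph{Notations and conventions.}
Graphs $G=(V,E)$ are finite, simple and undirected, and $n=|V|$. We treat edges
and triangles as subsets of $V$ with two and three elements. Deleting a node $v$
and its edges gives the graph $G-v$. A vector $x\in\R^V$ is a column with entries
$x(u)$, and $\bfo$ is the all-ones vector. We put
\[
x(U):=\sum_{u\in U}x(u)\quad\text{for }U\subseteq V,
\qquad \osc x:=\max x-\min x .
\]
A probability vector is a vector $x\ge0$ whose entries add up to $1$.

\section{Triangulated Laman Graphs}\label{sec:tlg}

A graph is {\em triangulated} if each of its cycles of length at least four has
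a chord. It is a {\em Laman graph} if it has $2n-3$ edges and every set of
$k\ge2$ nodes spans at most $2k-3$ edges. This is the standard combinatorial
form of minimal rigidity in the plane~\cite{Laman}, also used in~\cite{BC}.

\begin{Definition}
A {\bf triangulated Laman graph} (TLG) is a graph on $n\ge3$ nodes with both
properties. Its {\bf derived graph} $D_G$ has the triangles of $G$ as nodes, two
distinct triangles being adjacent when they share an edge. An edge of $G$ is
{\bf nonsimple} if it lies in at least two triangles.
\end{Definition}

Call a node {\em simplicial} if its neighbors are pairwise adjacent. The next
lemma is proved in the Appendix.

\begin{Lemma}[Dirac~\cite{Dirac}]\label{lem:dirac}
Every nonempty triangulated graph has a simplicial node.
\end{Lemma}

\begin{Proposition}\label{prop:ear}
A TLG $G$ on $n\ge4$ nodes has a node $v$ of degree two such that the neighbors
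of $v$ form an edge $e$ and $G-v$ is a TLG.
\end{Proposition}

\begin{proof}
Let $v$ be simplicial. Four nodes span at most five edges, so $\deg v\le2$. The
graph $G-v$ has at most $2n-5$ edges, so $\deg v\ge2$. Hence $G-v$ has exactly
$2(n-1)-3$ edges, and it inherits the other conditions from $G$.
\end{proof}

\begin{Corollary}\label{cor:cover}
A TLG has $n-2$ triangles, each of its nodes and edges lies in a triangle, and
its derived graph is connected.
\end{Corollary}

\begin{proof}
Use induction on $n$. For $n=3$ the graph is a triangle. For $n\ge4$, the only
triangle of $G$ not in $G-v$ is $e\cup\{v\}$. It contains $v$ and both edges at
$v$, and it is adjacent to a triangle of $G-v$ containing $e$.
\end{proof}

\section{Main Results}\label{sec:main}

The three theorems below are Theorems~3.1, 3.6 and~3.7 of~\cite{BC}. We state the
first with an error bound, and the third for all starting triangles at once. From
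now on, $G$ is a TLG.

\subsection{Local stochastic matrices and their products}

Each triangle $\Delta$ is given a {\bf local weight vector}, that is, a
probability vector $a_\Delta\in\R^V$ vanishing outside $\Delta$. The {\bf local
stochastic matrix} $A_\Delta$ is defined by
\begin{equation}\label{eq:defA}
(A_\Delta x)(u):=
\begin{cases}
a_\Delta^\top x & \text{if } u\in\Delta,\\
x(u) & \text{if } u\notin\Delta .
\end{cases}
\end{equation}
Some weights within a triangle may be zero, subject to the following condition.

\begin{Assumption}\label{ass:pos}
If $e$ is a nonsimple edge of a triangle $\Delta$, then $a_\Delta(e)>0$.
\end{Assumption}

Let $\alpha\in(0,1]$ be the least of these numbers $a_\Delta(e)$, with
$\alpha:=1$ if $n=3$. For a walk $\gamma=\gamma_1\cdots\gamma_t$ in $D_G$, put
\[
P_\gamma:=A_{\gamma_t}\cdots A_{\gamma_1}.
\]
For an infinite walk, $P_\gamma$ denotes the limit of these products, when it
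exists.

\begin{Definition}
A finite walk in $D_G$ is {\bf exhaustive} if every triangle occurs in it, and an
infinite one is {\bf exhaustive} if every triangle occurs in it infinitely often.
\end{Definition}

\begin{Theorem}\label{th:main}
Let $G$ be a TLG on $n$ nodes, with local weights satisfying
Assumption~\ref{ass:pos}. There are $n-2$ probability vectors $\ow_\Delta$, one
for each triangle, such that for every infinite exhaustive walk $\gamma$ the
limit $P_\gamma$ exists and
\[
P_\gamma=\bfo\,\ow_{\gamma_1}^\top .
\]
Moreover, if a finite walk $\gamma$ can be cut into $k\ge1$ consecutive
exhaustive pieces, then every entry of $P_\gamma-\bfo\,\ow_{\gamma_1}^\top$ has
absolute value at most $(1-\alpha^{n-3})^k$.
\end{Theorem}

\subsection{Characterization of the limits}

For a walk $\gamma=\gamma_1\cdots\gamma_t$ in $D_G$, let
\[
R_\gamma:=\prod_{s=1}^{t-1}
\frac{a_{\gamma_{s+1}}(\gamma_s\cap\gamma_{s+1})}
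     {a_{\gamma_s}(\gamma_s\cap\gamma_{s+1})},
\]
so that $R_\gamma=1$ if $t=1$. Given a triangle $\Delta$ and a node $v$, choose a
walk $\gamma$ ending at $\Delta$ in which $\gamma_1$ contains $v$ and no later
term does. One exists by Corollary~\ref{cor:cover}: take any walk to $\Delta$
from a triangle containing $v$, and start it at its last term containing $v$.
Define
\begin{equation}\label{eq:formula}
w_\Delta(v):=a_{\gamma_1}(v)\,R_\gamma .
\end{equation}

\begin{Theorem}\label{th:formula}
Under the hypotheses of Theorem~\ref{th:main}, $R_\gamma$ depends only on the
endpoints of $\gamma$, the number $w_\Delta(v)$ does not depend on the walk
chosen, and
\[
\ow_\Delta=\frac{w_\Delta}{w_\Delta(V)} .
\]
\end{Theorem}

Remark~\ref{rem:bottleneck} shows that $w_\Delta$ is the vector defined
in~\cite{BC} through bottlenecks.

\begin{Example}
Let $G$ consist of $\Delta=\{1,2,3\}$ and $\Delta'=\{1,2,4\}$, with
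$a_\Delta^\top=(\frac14,\frac14,\frac12,0)$ and
$a_{\Delta'}^\top=(\frac12,0,0,\frac12)$. Then
\[
\ow_\Delta^\top=\tfrac16(1,1,2,2),\qquad
\ow_{\Delta'}^\top=\tfrac16(2,0,2,2).
\]
The two limits differ, but only on the common edge $\{1,2\}$.
\end{Example}

\subsection{Realization of a prescribed limit}

\begin{Theorem}\label{th:surj}
Let $G$ be a TLG and let $p\in\R^V$ be a probability vector with positive
entries. The weights $a_\Delta(u):=p(u)/p(\Delta)$, $u\in\Delta$, satisfy
Assumption~\ref{ass:pos} and give $\ow_\Delta=p$ for every triangle $\Delta$.
\end{Theorem}

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Construction of the limit vectors}

Let $\mu$ be a probability vector. By~\eqref{eq:defA}, the map
$\mu^\top\mapsto\mu^\top A_\Delta$ leaves the entries outside $\Delta$ unchanged
and replaces the entry at $u\in\Delta$ by $\mu(\Delta)a_\Delta(u)$. In
particular, $A_\Delta^2=A_\Delta$.

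\begin{Proposition}\label{prop:family}
Under Assumption~\ref{ass:pos}, there are probability vectors $\ow_\Delta$,
indexed by the triangles of $G$, such that
\begin{enumerate}
\item[\rm(i)] $\ow_\Delta^\top A_\Delta=\ow_\Delta^\top$ for every $\Delta$;
\item[\rm(ii)] if $\Delta$ and $\Delta'$ share an edge, then $\ow_\Delta$ and
$\ow_{\Delta'}$ agree outside that edge.
\end{enumerate}
\end{Proposition}

\begin{proof}
We use induction on $n$. For $n=3$, take $\ow_\Delta=a_\Delta$.

For $n\ge4$, take $v$ and $e$ from Prop.~\ref{prop:ear}. Write $N=e\cup\{v\}$,
and call the other triangles {\em old}. They are the triangles of $G-v$, and
their weights still satisfy Assumption~\ref{ass:pos} there. Let $\mu_\Delta$ be
the vectors given by the induction hypothesis for $G-v$. By
Corollary~\ref{cor:cover}, some old triangle $S$ contains $e$. Thus $e$ is
nonsimple in $G$, and $a_N(v)=1-a_N(e)<1$. The equation
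\begin{equation}\label{eq:c}
c=\bigl(\mu_S(e)+c\bigr)\,a_N(v)
\end{equation}
therefore has a solution $c\ge0$. Listing the coordinate $v$ last, set
\[
\ow_\Delta^\top:=\frac{(\mu_\Delta^\top,\;c)}{1+c}\quad\text{for old }\Delta,
\qquad
\ow_N^\top:=\ow_S^\top A_N .
\]
These are probability vectors. Properties (i) and (ii) persist among the old
triangles, because their vectors all receive the same new entry and their
matrices act as the identity on that coordinate. Property (i) holds for $N$
because $A_N^2=A_N$.

It remains to check (ii) for $N$. The vectors $\ow_N$ and $\ow_S$ agree outside
$N$ by definition, and at $v$ by~\eqref{eq:c}. So they agree outside $e$. A
triangle $\Delta$ adjacent to $N$ does not contain $v$, so the edge it shares
with $N$ is $e$. By (ii) for old triangles, $\ow_\Delta$ agrees outside $e$ with
$\ow_S$, and hence with $\ow_N$.
\end{proof}

Fix any family of probability vectors satisfying (i) and (ii). For a probability
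vector $\mu$ we have $\mu(\Delta)=1-\mu(V\setminus\Delta)$, so
$\mu^\top A_\Delta$ is determined by the entries of $\mu$ outside $\Delta$.
Therefore (ii) and (i) give
\begin{equation}\label{eq:transport}
\ow_{\Delta'}^\top A_\Delta=\ow_\Delta^\top A_\Delta=\ow_\Delta^\top
\qquad\text{whenever $\Delta$ and $\Delta'$ are adjacent.}
\end{equation}

\subsection{Contraction along exhaustive walks}

\begin{Proposition}\label{prop:contract}
Under Assumption~\ref{ass:pos}, for every finite exhaustive walk $\gamma$ and
every $x\in\R^V$,
\[
\osc(P_\gamma x)\le(1-\alpha^{n-3})\osc x .
\]
\end{Proposition}

\begin{proof}
First let $x\ge0$. Put $U_s:=\gamma_1\cup\dots\cup\gamma_s$, and let $m_s$ be the
least entry of $A_{\gamma_s}\cdots A_{\gamma_1}x$ on $U_s$. Then
$m_1=a_{\gamma_1}^\top x$. Step $s\ge2$ changes only the entries on $\gamma_s$,
and replaces them by their weighted average.

If $\gamma_s\subseteq U_{s-1}$, this average is at least $m_{s-1}$, so
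$m_s\ge m_{s-1}$. Otherwise, the edge $\gamma_{s-1}\cap\gamma_s$ still lies in
$U_{s-1}$ and has weight at least $\alpha$, and the third entry is nonnegative,
so $m_s\ge\alpha m_{s-1}$. The second case adds a node to $U_{s-1}$, so it occurs
at most $n-3$ times. At the end of the walk $U_s=V$, by
Corollary~\ref{cor:cover}. Hence
\[
\min(P_\gamma x)\ge\alpha^{n-3}\,a_{\gamma_1}^\top x
\qquad\text{for all }x\ge0 .
\]
For arbitrary $x$, apply this to $x-(\min x)\bfo$ and to $(\max x)\bfo-x$. Since
$P_\gamma\bfo=\bfo$, the sum of the two inequalities is
$\osc x-\osc(P_\gamma x)\ge\alpha^{n-3}\osc x$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\gamma=\gamma_1\cdots\gamma_t$ consist of $k$ consecutive exhaustive pieces.
By (i) and repeated use of~\eqref{eq:transport},
\[
\ow_{\gamma_t}^\top P_\gamma=\ow_{\gamma_1}^\top .
\]
Thus $\ow_{\gamma_1}(v)$ is a convex combination of the entries in column $v$ of
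$P_\gamma$. That column is the image of a standard basis vector, so $k$
applications of Prop.~\ref{prop:contract} bound its oscillation by
$(1-\alpha^{n-3})^k$. Each of its entries is therefore within this distance of
$\ow_{\gamma_1}(v)$, which is the stated bound.

For every $k$, all sufficiently long initial segments of an infinite exhaustive
walk can be cut into $k$ exhaustive pieces. As $\alpha>0$, their products
converge to $\bfo\,\ow_{\gamma_1}^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:formula}]
Put $\lambda_\Delta:=\ow_\Delta(\Delta)$. By (i),
$\ow_\Delta=\lambda_\Delta a_\Delta$ on $\Delta$. If $\Delta$ and $\Delta'$ share
the edge $e$, then by (ii) their probability vectors give $e$ the same mass, that
is, $\lambda_\Delta a_\Delta(e)=\lambda_{\Delta'}a_{\Delta'}(e)$. So along any
walk $\gamma=\gamma_1\cdots\gamma_t$,
\begin{equation}\label{eq:lambda}
\lambda_{\gamma_1}=R_\gamma\,\lambda_{\gamma_t}.
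\end{equation}
Now let $\gamma$ be the walk chosen in~\eqref{eq:formula}. None of the edges
$\gamma_s\cap\gamma_{s+1}$ contains $v$, so (ii) and~\eqref{eq:lambda} give
\[
\ow_\Delta(v)=\ow_{\gamma_1}(v)=\lambda_{\gamma_1}a_{\gamma_1}(v)
=\lambda_\Delta\,w_\Delta(v).
\]
Summing over $v$ yields $\lambda_\Delta w_\Delta(V)=1$. This proves the formula
and shows that every $\lambda_\Delta$ is positive. The two independence claims
follow from $R_\gamma=\lambda_{\gamma_1}/\lambda_{\gamma_t}$ and
$w_\Delta=\ow_\Delta/\lambda_\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:surj}]
The weights are positive, and $p^\top A_\Delta=p^\top$ for every $\Delta$. So the
constant family $\ow_\Delta=p$ satisfies (i) and (ii), which are the only
properties used in the two preceding proofs.
\end{proof}

\begin{Remark}\label{rem:bottleneck}
In~\cite{BC}, the walk in~\eqref{eq:formula} starts at the {\em bottleneck} for
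$v$ and $\Delta$. This is a triangle that contains $v$ and lies on every walk to
$\Delta$ from a triangle containing $v$. It can only be the first term $T$ of our
walk, so the two formulas coincide.

Theorem~\ref{th:formula} also shows that $T$ is indeed a bottleneck. The claim
does not involve the weights, so we may take $a_T(v)=0$ and all other local
weights positive; Assumption~\ref{ass:pos} then holds, and $w_\Delta(v)=0$. Take
any walk to $\Delta$ from a triangle containing $v$, and let $T'$ be its last
term containing $v$. Applying~\eqref{eq:formula} to the part of the walk from
that term onward gives $a_{T'}(v)=0$. Hence $T'=T$.
\end{Remark}

\section{Summary and outlook}\label{sec:summary}

The theorem of Belabbas and Chen follows from two short arguments. An induction
produces weighted averages that are passed from each triangle to the next along
any walk, and a count of newly reached nodes shows that exhaustive walks
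contract. The hypotheses on the graph enter only through Prop.~\ref{prop:ear}.

Conditions (i) and (ii) are linear in the unknown vectors and make sense for the
triangles of any graph. It would be interesting to describe, for graphs that are
not TLGs, the local weights for which they can be met. This is a concrete case of
the problem posed at the end of~\cite{BC}.

\appendix
\section{Proof of Lemma~\ref{lem:dirac}}

The following argument is a known one; compare~\cite{CRS}.

\begin{proof}
We use induction on the number of nodes. In a complete graph every node is
simplicial. Otherwise, choose a maximal nonempty connected set $C\subseteq V$ for
which the set
\[
Z:=\{z\in V\setminus C : z\text{ has no neighbor in }C\}
\]
is nonempty. Such sets exist, since one of two nonadjacent nodes forms one. Let
$B:=V\setminus(C\cup Z)$.

For $b\in B$ the set $C\cup\{b\}$ is connected, so by maximality $b$ is adjacent
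to every node of $Z$. Any two nodes of $B$ are adjacent as well. If they were
not, a shortest path between them with interior in $C$, closed up through a node
of $Z$, would be a chordless cycle of length at least four.

By induction, the subgraph induced by $Z$ has a simplicial node $v$. The
neighbors of $v$ in the whole graph are its neighbors in $Z$ together with the
nodes of $B$, and these are pairwise adjacent.
\end{proof}

\end{document}
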